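\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\Amp}{\mathrm{Amp}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\abs}[1]{\left\lvert #1\right\rvert}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\begin{document}

\title{Transient Amplification in Nonlinear Gradient Cascades:\\ Exact Minimax Laws and Sensitivity without Isotropy}
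\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A convergent leader--follower iteration can magnify its initial error before reducing it. Ariq and Wiest found the exact worst case for linear, time-invariant, one-way cascades with blocks of norm at most $\gamma$. Their peak grows linearly in $\kappa=1/(1-\gamma)$. We prove an exact minimax law, at every horizon and over all dimensions, for nonlinear and time-varying iterations with two-way feedback. It takes into account the follower's step size and the sensitivity $r$ of its solution map, and it contains their theorem as a special case. For follower steps of size at most $1/L$, the worst one-way peak is asymptotic to $r\sqrt{\kappa/(2e)}$, and feedback of strength $b$ preserves stability exactly when $rb\kappa<\sqrt{2/(\kappa+1)}$. A second exact law covers leaders that run gradient descent on an arbitrary smooth strongly convex function. Its peak is asymptotic to $r\sqrt{(\log\kappa)/2}$. If in addition the follower is quadratic with a positive semidefinite iteration matrix, the amplification is at most $1+1.027\,r$ for every $\kappa$. This removes the isotropy assumption from the sensitivity bound of Ariq and Wiest and answers their first open question, with a constant that is optimal to within $2.7\%$. Finally, conjugate-gradient followers never exceed the look-ahead Newton transient when started from zero, but can exceed it when warm-started.
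\end{abstract}

\section{Introduction}

In bilevel and two-time-scale methods, a leader variable $x$ moves toward its optimum while a follower variable $y$ pursues a target $y^\star(x)$ that moves with it. The simplest model of the joint error $e_t=(x_t,y_t)$ is the linear cascade
\begin{equation}
e_{t+1}=Je_t,\qquad J=\begin{bmatrix}A&0\\C&D\end{bmatrix}.
\label{eq:cascade}
\end{equation}
For symmetric $A,D$ with $\norm A,\norm D\le\gamma<1$ and $\norm C\le c$, the main theorem of \citet{ariq2026} states that
\begin{equation}
\sup_J\norm{J^t}=\Phi(\gamma^t,ct\gamma^{t-1}),\qquad
\Phi(u,v)=\norm{\begin{bmatrix}u&0\\v&u\end{bmatrix}}.
\label{eq:AW}
\end{equation}
The worst peak is thus of order $1+c\kappa$, where $\kappa=1/(1-\gamma)$. They also observe that a quadratic follower with solution map $y^\star(x)=Rx$ has $C=(I-D)R$. They deduce that the peak is at most $1+\norm R$ when $D\succeq0$ and $A$ is a nonnegative multiple of the identity.

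Most gradient methods lie between these two statements. The law \eqref{eq:AW} does not use the fact that the follower minimizes something, and the bound $1+\norm R$ requires a perfectly conditioned leader. Neither allows curvature that changes along the trajectory, or a leader that reacts to the follower. We remove these restrictions while keeping an equality at every horizon. Two growth rates that are absent from the earlier analysis then appear, $\sqrt\kappa$ and $\sqrt{\log\kappa}$.

\paragraph{Contributions.}
\begin{enumerate}
\item We extend \eqref{eq:AW} to an exact law for nonlinear, time-varying, two-way iterations with a prescribed sensitivity and a prescribed follower spectrum (Theorem~\ref{thm:minimax}). It gives a sharp square-root peak and a necessary and sufficient condition for stability under feedback (Corollaries~\ref{cor:scaling} and~\ref{cor:feedback}).
\item We prove a second exact law for leaders that run gradient descent on a strongly convex function (Theorem~\ref{thm:gradient}). It is attained by time-independent objectives, and its peak cannot be approached in bounded dimension as $\kappa\to\infty$.
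\item We prove the gap-free sensitivity bound for all such leaders, with constant $\sqrt{135/128}<1.027$ (Theorem~\ref{thm:structure}). \citet[Section~7]{ariq2026} asked whether any constant works for linear positive semidefinite leaders.
\item We determine the growth rate in all eight combinations of leader and follower assumptions, with the leading constant in each unbounded case (Theorem~\ref{thm:regimes}). We also decide when conjugate gradients can exceed the look-ahead Newton value (Proposition~\ref{prop:cg}).
\end{enumerate}

\paragraph{Scope.}
All results are deterministic worst-case statements in the Euclidean norm, and they hold globally, without linearization. Section~\ref{sec:discussion} lists the cases in which we have bounds but no exact value.

\subsection{Related work}

\paragraph{Transients of linear iterations.}
The closest work is \citet{ariq2026}, from which we take the minimax formulation and the distinction between coupling and sensitivity. Transient growth on quadratics has also been analysed for momentum methods \citep{mohammadi2023} and for unrolled differentiation \citep{scieur2022}. Ariq and Wiest reduce their question on anisotropic leaders to the norm of a Schur multiplier, of the divided-difference type surveyed by \citet{aleksandrov2016}. We bound it by a Cauchy--Schwarz factorization whose weights come from an energy inequality, so the argument also covers nonlinear leaders.

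\paragraph{Comparison systems.}
Describing a gradient step by a sector condition is standard \citep{lessard2016}, and so is comparing an interconnection with a monotone map of its subsystem norms \citep{dashkovskiy2007}. Theorem~\ref{thm:minimax} identifies a comparison map that loses nothing at any horizon.

\paragraph{Trajectories of gradient descent.}
Our energy inequality is a discrete, strongly convex form of the smoothing estimate for convex gradient flows \citep{brezis1973}. We derive it from interpolation inequalities, in the manner of \citet{taylor2017} and \citet{taylor2019}. Our extremal leaders are sums of Huber functions, which \citet{drori2014} used as worst cases for gradient descent. \citet{gupta2021} showed that the worst path length of gradient descent has order $\sqrt{\log\kappa}$ on quadratics and is $O(\sqrt\kappa)$ under strong convexity. A length bound cannot give a law at each horizon or a gap-free constant, so we work with the whole sequence of step lengths. We optimize over that sequence with the concave majorant of isotonic regression \citep{barlow1972}.

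\paragraph{Tracking a moving optimum.}
Tracking bounds in time-varying optimization take the drift of the minimizer as given \citep{madden2021,hadiji2024}. We use the same one-step recursion, with the drift generated by the leader. That a bounded target can drive a self-adjoint follower arbitrarily far reflects the known failure of maximal regularity in the supremum norm \citep[see][]{jacob2020}. One entry of Theorem~\ref{thm:regimes} quantifies this failure in discrete time.

\paragraph{Organization.}
Section~\ref{sec:cascades} defines the model and Section~\ref{sec:minimax} gives its exact law. Section~\ref{sec:gradient} treats gradient leaders, and Section~\ref{sec:structure} treats quadratic followers. Complete proofs are in Appendix~\ref{app:proofs}.

\section{Nonlinear Cascades with Feedback}
\label{sec:cascades}

We define a class of trajectories and then show which algorithms generate them.

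\paragraph{Notation.}
We write $\norm\cdot$ for the Euclidean and spectral norms, fix $0<\gamma<1$, and put $\kappa=1/(1-\gamma)$. The symbols $\sim$ and $o(1)$ refer to $\kappa\to\infty$. Two vectors are \emph{aligned} if the norm of their sum is the sum of their norms. A \emph{reflection} is a symmetric orthogonal matrix. Any vector can be aligned with any other by a reflection.

\begin{assumption}[Coupled iteration]
\label{ass:cascade}
For parameters $\ell\in[-\gamma,\gamma]$ and $r,c,b\ge0$, the iterates satisfy
\begin{equation}
x_{k+1}=A_kx_k+B_ky_k,\qquad
y_{k+1}=D_ky_k+(I-D_k)R_kx_k+C_kx_k,
\label{eq:model}
\end{equation}
where $\norm{A_k}\le\gamma$, $\norm{B_k}\le b$, $\norm{R_k}\le r$, $\norm{C_k}\le c$, and $D_k$ is symmetric with $\ell I\preceq D_k\preceq\gamma I$. The matrices may depend arbitrarily on the time and on the trajectory.
\end{assumption}

\begin{definition}[Worst-case amplification]
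Let $\Ncal=\Ncal(\gamma,\ell,r,c,b)$ be the set of trajectories, in all finite dimensions, that satisfy Assumption~\ref{ass:cascade}. For any class $\mathcal C$ of trajectories, put
\[
\Amp_t(\mathcal C)=\sup\{\norm{e_t}:(e_k)\in\mathcal C,\ \norm{e_0}=1\},\qquad
\Amp(\mathcal C)=\sup_{t\ge0}\Amp_t(\mathcal C).
\]
\end{definition}

The model includes every nonlinear leader $x_{k+1}=F(x_k,y_k)$ with $\norm{F(x,y)}\le\gamma\norm x+b\norm y$, through matrices $A_k,B_k$ of rank at most one. For the follower, let $g(x,\cdot)$ be $C^2$ with $\mu I\preceq\nabla_y^2g\preceq LI$, and suppose its minimizer satisfies $\norm{y^\star(x)}\le r\norm x$. Averaging the Hessian over the segment from $y^\star(x)$ to $y$ gives
\[
y-\beta\nabla_yg(x,y)=Dy+(I-D)y^\star(x),\qquad (1-\beta L)I\preceq D\preceq(1-\beta\mu)I.
\]
Thus $\ell=0$ describes steps $\beta\le1/L$, and $\ell=-\gamma$ allows every step that contracts by $\gamma$. The term $C_kx_k$ is a coupling that is not tied to the solution map, such as a gradient bias. The cascades in \eqref{eq:AW} belong to $\Ncal(\gamma,-\gamma,0,c,0)$.

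Let $p=(\gamma+\ell)/2$ and $q=(\gamma-\ell)/2$ be the centre and radius of the follower's spectral interval. For $\eta,\rho\ge0$, define
\begin{equation}
\Psi(\eta,\rho)=\max_{\abs{\eta-\rho}\le w\le\eta+\rho}
\left\{\sqrt{p\eta^2+(1-p)\rho^2-p(1-p)w^2}+qw\right\}.
\label{eq:Psi}
\end{equation}
This function is explicit. If $p=0$, it equals $\gamma\eta+(1+\gamma)\rho$. If $p>0$, put
\begin{equation}
\omega=\frac{1-p}{p},\qquad
\theta=p+\frac{q^2}{1-p}=\gamma^2+\frac{(1-\gamma)^2}{\omega}=1-\frac{(1-\gamma)(1-\ell)}{1-p}.
\label{eq:theta}
\end{equation}
The objective in \eqref{eq:Psi} is concave in $w$, and it is maximized at the point of the interval closest to $\frac{q}{1-p}\sqrt{(\eta^2+\omega\rho^2)/\theta}$.

\section{An Exact Minimax Law with Sensitivity and Feedback}
\label{sec:minimax}

The role of the $2\times2$ matrix in \eqref{eq:AW} is now played by a nonlinear map of the quadrant,
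\begin{equation}
T(\xi,\eta)=\bigl(\gamma\xi+b\eta,\ \Psi(\eta,r\xi)+c\xi\bigr).
\label{eq:T}
\end{equation}

\begin{theorem}[Exact nonlinear law at every horizon]
\label{thm:minimax}
Every trajectory in $\Ncal$ satisfies
\[
(\norm{x_t},\norm{y_t})\le T^t(\norm{x_0},\norm{y_0})
\]
componentwise. For any prescribed $\norm{x_0}$ and $\norm{y_0}$, a single trajectory with $x_k,y_k\in\mathbb R^2$, symmetric blocks and $R_k=rI$ attains equality for all $t$. Consequently,
\begin{equation}
\Amp_t(\Ncal)=\max_{0\le\varphi\le\pi/2}\norm{T^t(\cos\varphi,\sin\varphi)}.
\label{eq:minimax}
\end{equation}
\end{theorem}

\begin{proof}[Proof sketch]
The follower's next iterate ranges over a ball with centre $py+(1-p)u$ and radius $q\norm{y-u}$, where $u$ is its target. Separating $y$ from $u$ enlarges the radius but shrinks the norm of the centre, and $\Psi$ is the best compromise. The leader can restore the optimal angle at every step (Appendix~\ref{app:proofs}).
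\end{proof}

For $r=b=0$ we have $T(\xi,\eta)=(\gamma\xi,\gamma\eta+c\xi)$, and \eqref{eq:minimax} is \eqref{eq:AW}. For $r>0$ the law can be smaller, by an unbounded factor, than what one obtains by putting the norm of the coupling into \eqref{eq:AW}.

\begin{corollary}[Square-root scaling]
\label{cor:scaling}
Let $b=c=0$ and fix $r>0$. If $\ell=-\gamma$, then $\Amp(\Ncal)\sim2r\kappa/e$. For every fixed $\ell\in(-1,1)$,
\begin{equation}
\Amp(\Ncal)\sim r\sqrt{\frac{1-\ell}{1+\ell}\cdot\frac{\kappa}{2e}}.
\label{eq:scaling}
\end{equation}
\end{corollary}

At fixed sensitivity, growth linear in $\kappa$ therefore requires a follower step that approaches the stability limit $2/L$.

\subsection{Two-way feedback}

Since the comparison with $T$ is attained, it also gives an exact stability test.

\begin{corollary}[Exact feedback threshold]
\label{cor:feedback}
All trajectories in $\Ncal$ converge to zero if and only if
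\begin{equation}
\Psi(1,rb\kappa)+cb\kappa<1,
\label{eq:threshold}
\end{equation}
and then $\Amp_t(\Ncal)$ decays exponentially. For $\ell=c=0$, the condition is
\begin{equation}
rb<\frac1\kappa\sqrt{\frac{2}{\kappa+1}}.
\label{eq:threshold0}
\end{equation}
\end{corollary}

In the setting of \eqref{eq:threshold0}, bounding each block by its norm certifies stability only for $rb<\kappa^{-2}$. The true tolerance is larger by a factor asymptotic to $\sqrt{2\kappa}$.

\section{Gradient Leaders: A Second Exact Law}
\label{sec:gradient}

The extremal leader of Theorem~\ref{thm:minimax} may turn through a large angle at every step. A leader that descends a fixed convex function is more constrained, and we now compute the resulting worst case.

\begin{assumption}[Gradient leader]
\label{ass:leader}
The leader runs $x_{k+1}=x_k-\alpha\nabla f(x_k)$, where $f$ is $\mu_f$-strongly convex with $L_f$-Lipschitz gradient and minimizer $0$, and $1-\gamma\le\alpha\mu_f\le\alpha L_f\le1$.
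\end{assumption}

\begin{assumption}[Contracting follower]
\label{ass:follower}
The solution map $y^\star$ is $r$-Lipschitz with $y^\star(0)=0$, and $\norm{y_{k+1}-y^\star(x_k)}\le\gamma\norm{y_k-y^\star(x_k)}$.
\end{assumption}

For quadratic $f$, Assumption~\ref{ass:leader} says that $x_{k+1}=Ax_k$ with $0\preceq A\preceq\gamma I$. Let $\Gcal=\Gcal(\gamma,r)$ be the class of trajectories that satisfy both assumptions. Write
\[
d_k=x_k-x_{k+1},\qquad z_k=y_k-y^\star(x_k),\qquad \Gamma_k=\kappa(1-\gamma^k)=\sum_{j<k}\gamma^j.
\]
For $n\ge0$, the \emph{profile} of the leader up to time $n$ is the step function $\sigma$ on $[0,\kappa^2]$ that equals
\[
\sigma_k=\frac{\norm{d_k}}{\gamma^k}\ \text{ on }[\Gamma_k^2,\Gamma_{k+1}^2)\quad(0\le k<n),
\qquad
\sigma_n=\frac{\norm{x_n}}{\kappa\gamma^n}\ \text{ on }[\Gamma_n^2,\kappa^2].
\]

\begin{lemma}[Profiles of gradient descent]
\label{lem:profile}
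Under Assumption~\ref{ass:leader}, the profile is nonincreasing and $\int\sigma^2\le\norm{x_0}^2$. Conversely, any $\sigma_0\ge\dots\ge\sigma_n\ge0$ is the profile of a gradient leader on $\mathbb R^{n+1}$ for which
\[
\norm{x_0}^2=\int\sigma^2,\qquad x_{n+1}=\gamma x_n,\qquad
\ip{d_i}{d_k}=\gamma^{i+k}\sigma_{\max\{i,k\}}^2\quad(i,k<n).
\]
\end{lemma}

For $a_1,a_2\ge0$, let $G$ be the least concave majorant on $[0,\kappa^2]$ of the $n+2$ points $(\Gamma_k^2,ka_1)$, $0\le k\le n$, and $(\kappa^2,na_1+\kappa a_2)$. Define
\begin{equation}
V_n(a_1,a_2)=\Bigl(\int_0^{\kappa^2}G'(s)^2\,ds\Bigr)^{1/2}.
\label{eq:V}
\end{equation}
The integral is a finite sum over the edges of an upper convex hull.

\begin{theorem}[Exact law for gradient leaders]
\label{thm:gradient}
For every $t\ge1$,
\begin{equation}
\Amp_t(\Gcal)=\gamma^{t-1}\max_{\substack{u,v\ge0\\u^2+v^2=1}}
\sqrt{\gamma^2v^2+\bigl(\gamma rv+V_{t-1}(rv,\gamma u+rv)\bigr)^2}.
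\label{eq:gradlaw}
\end{equation}
For prescribed $\norm{x_0}$ and $\norm{z_0}$, the largest tracking error in $\Gcal$ is
\begin{equation}
\max\norm{z_t}=\gamma^t\norm{z_0}+r\gamma^{t-1}V_t(1,0)\norm{x_0}.
\label{eq:tracklaw}
\end{equation}
Both values are attained by simultaneous gradient steps on time-independent objectives $f(x)$ and $g(x,y)$, with $y^\star(x)=rx$.
\end{theorem}

\begin{proof}[Proof sketch]
The tracking error is at most a discounted sum of the leader's step lengths. Equality is reached by a follower whose Hessian depends on $x$. By Lemma~\ref{lem:profile}, it remains to maximize a linear functional over the nonincreasing functions in an $L^2$ ball (Appendix~\ref{app:proofs}).
\end{proof}

In the coordinates $(x,z)$, a linear member of $\Gcal$ has coupling $R(I-A)$, whose norm can equal $r$. The corresponding term in \eqref{eq:AW} is $rt\gamma^{t-1}$. Formula~\eqref{eq:tracklaw} replaces the factor $t$ by $V_t(1,0)$, which for fixed $t$ tends to $(1+\frac13+\dots+\frac1{2t-1})^{1/2}$ as $\gamma\to1$.

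\section{Quadratic Followers and Sensitivity without Isotropy}
\label{sec:structure}

When the follower's Hessian is constant, the dependence on $\kappa$ disappears altogether.

\begin{assumption}[Fixed follower curvature]
\label{ass:fixed}
The follower runs $y_{k+1}=Dy_k+(I-D)y^\star(x_k)$, where $D$ is symmetric, $\norm D\le\gamma$, and $y^\star$ is $r$-Lipschitz with $y^\star(0)=0$.
\end{assumption}

\begin{theorem}[Gap-free sensitivity bound]
\label{thm:structure}
Under Assumptions~\ref{ass:leader} and~\ref{ass:fixed}, for every $t\ge1$,
\begin{equation}
\norm{y_t-D^ty_0}\le Kr\norm{x_0},\qquad
\norm{e_t}\le\Phi(\gamma^t,Kr)\norm{e_0}\le(1+Kr)\norm{e_0}
\label{eq:sensitivity}
\end{equation}
in each of the following cases:
\begin{enumerate}
\item[(a)] $D\succeq0$, with $K=\sqrt{135/128}<1.027$;
\item[(b)] $y^\star$ is linear and $D$ has eigenvalues of either sign, with $K=3$.
\end{enumerate}
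\end{theorem}

\begin{proof}[Proof sketch]
Summation by parts writes the follower's response in terms of $x_{t-1}$ and the leader's steps. Lemma~\ref{lem:profile} controls these jointly in a weighted sum of squares. Cauchy--Schwarz then leaves a scalar function of $D$, which in case~(a) we bound through its Taylor coefficients (Appendix~\ref{app:proofs}).
\end{proof}

\begin{corollary}[Linear cascades]
\label{cor:linear}
In \eqref{eq:cascade}, let $A,D$ be symmetric with norms at most $\gamma$, and let $C=(I-D)R$. If both $A$ and $D$ are positive semidefinite, then $\sup_t\norm{J^t}\le\Phi(1,1.027\norm R)$. If at least one of them is, then $\sup_t\norm{J^t}\le\Phi(1,3\norm R)$.
\end{corollary}

The first statement answers the first open question of \citet{ariq2026}. The sign condition in the second cannot be dropped, since $A=D=-\gamma$ has a peak asymptotic to $2\norm R\kappa/e$.

\begin{remark}[The constant exceeds one]
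\label{rem:lower}
Ariq and Wiest found numerically that $K=1$ fails. Here is a short proof. Take $A=\operatorname{diag}(1,\frac12)$, $D=\operatorname{diag}(0,\lambda)$ and $R=\frac1{\sqrt2}\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$. The columns $c_1,c_2$ of the lower-left block of $J^3$ satisfy $\norm{c_1}^2=1+O(\lambda^3)$ and $\ip{c_1}{c_2}=-\lambda/8+O(\lambda^2)$. The squared norm of that block is at least
\[
\norm{c_1}^2+\ip{c_1}{c_2}^2/\norm{c_1}^2=1+\lambda^2/64+O(\lambda^3).
\]
This exceeds one for small $\lambda>0$, and it still does after the eigenvalue $1$ of $A$ is lowered slightly. The best constant in case~(a) therefore lies in $(1,1.027)$.
\end{remark}

\subsection{Growth rates in all regimes}

Consider the followers $y_{k+1}=D_ky_k+(I-D_k)Rx_k$ with symmetric $D_k$ and $\norm R\le r$. Call a leader \emph{contractive} if $x_{k+1}=A_kx_k$ with $\norm{A_k}\le\gamma$.

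\begin{theorem}[Worst peak in each regime]
\label{thm:regimes}
For fixed $r>0$, the worst-case amplification is as follows.
\begin{center}
\upshape
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llcc}
\toprule
Follower curvature & Spectrum of $D_k$ & Gradient leader & Contractive leader\\
\midrule
constant & $[0,\gamma]$ & $\le1+1.027\,r$ & $\sim\frac r2\sqrt{\log\kappa}$\\
constant & $[-\gamma,\gamma]$ & $\le1+3r$ & $\sim2r\kappa/e$\\
variable & $[0,\gamma]$ & $\sim r\sqrt{(\log\kappa)/2}$ & $\sim r\sqrt{\kappa/(2e)}$\\
variable & $[-\gamma,\gamma]$ & $\sim r\sqrt{(\log\kappa)/2}$ & $\sim2r\kappa/e$\\
\bottomrule
\end{tabular}
\end{center}
The lower bounds for gradient leaders hold with time-independent objectives.
\end{theorem}

The two entries $2r\kappa/e$ are the rate in \eqref{eq:AW}, and the other six have smaller order. The third row shows that constant curvature is necessary in Theorem~\ref{thm:structure}.

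Dimension also matters here, although it does not in \eqref{eq:AW}. The path length of a gradient leader is at most $\norm{x_0}$ times a function of its dimension \citep{gupta2021}, and $\norm{z_t}\le\norm{z_0}+r\sum_k\norm{d_k}$. Hence the rate $\sqrt{\log\kappa}$ for gradient leaders needs leaders of unbounded dimension.

\subsection{Conjugate-gradient followers}

For a quadratic follower problem, the look-ahead Newton update of \citet{ariq2026} is $y_{k+1}=Rx_{k+1}$. With leader $A=\gamma I$, its amplification is $\max\{1,\gamma(1+\norm R^2)^{1/2}\}$. Their experiments found no case in which truncated conjugate gradients (CG) exceed this value, and they asked for an analysis. The answer depends on how the solver is started.

\begin{proposition}[Cold and warm starts]
\label{prop:cg}
Let the leader satisfy Assumption~\ref{ass:leader}. Let $y_{k+1}$ result from any number of CG iterations, in exact arithmetic, on a positive definite quadratic with minimizer $Rx_{k+1}$.
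\begin{enumerate}
\item[(a)] If every solve starts from $0$, then $\norm{e_t}$ is at most its value under look-ahead Newton, for all $t$ and $e_0$.
\item[(b)] If every solve starts from $y_k$, then $\norm{z_t}\le\norm{z_0}+\norm R\sqrt{1+\frac12\log\kappa}\,\norm{x_0}$, whatever the conditioning of the follower. For $A=\gamma I$, the square root can be replaced by $1$.
\item[(c)] With a scalar linear leader and a fixed three-dimensional quadratic, one warm-started iteration per step can exceed the look-ahead Newton amplification at $t=3$.
\end{enumerate}
\end{proposition}

\section{Discussion}
\label{sec:discussion}

At fixed sensitivity, the peak of order $\kappa$ in \eqref{eq:AW} belongs to followers at the edge of step-size stability. Three successive restrictions remove it. A follower step of at most $1/L$ lowers the worst peak to order $\sqrt\kappa$, a gradient leader lowers it to order $\sqrt{\log\kappa}$, and constant follower curvature makes it bounded. Each of these rates is attained.

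Some exact values remain unknown. The best constant in Theorem~\ref{thm:structure} lies in $(1,1.027)$ in case~(a). In case~(b) it lies in $[2,3]$, where the lower bound comes from $t=1$ and $D=-\gamma$. For gradient leaders and followers with spectrum in $[0,\gamma]$, we know the leading term of the peak but not the value at each horizon. Our lower bounds allow the follower's Hessian to vary quickly with $x$, and a bound on that variation may reduce them. Finally, Corollary~\ref{cor:feedback} is exact for contractive leaders, and a gradient leader may tolerate stronger feedback.

\begin{thebibliography}{99}

\bibitem[Aleksandrov and Peller(2016)]{aleksandrov2016}
A.~B. Aleksandrov and V.~V. Peller. Operator Lipschitz functions. \emph{Russian Mathematical Surveys}, 71, 2016.

\bibitem[Ariq and Wiest(2026)]{ariq2026}
A.~H. Ariq and D.~Wiest. Transient amplification in cascaded gradient methods: Exact minimax laws and tracking without resonance. arXiv:2606.04031, 2026.

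\bibitem[Barlow et~al.(1972)]{barlow1972}
R.~E. Barlow, D.~J. Bartholomew, J.~M. Bremner, and H.~D. Brunk. \emph{Statistical Inference under Order Restrictions}. Wiley, 1972.

\bibitem[Brezis(1973)]{brezis1973}
H.~Brezis. \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.

\bibitem[Dashkovskiy et~al.(2007)]{dashkovskiy2007}
S.~Dashkovskiy, B.~S. R\"uffer, and F.~R. Wirth. An ISS small gain theorem for general networks. \emph{Mathematics of Control, Signals, and Systems}, 19, 2007.

\bibitem[Drori and Teboulle(2014)]{drori2014}
Y.~Drori and M.~Teboulle. Performance of first-order methods for smooth convex minimization: A novel approach. \emph{Mathematical Programming}, 145, 2014.

\bibitem[Gupta et~al.(2021)]{gupta2021}
C.~Gupta, S.~Balakrishnan, and A.~Ramdas. Path length bounds for gradient descent and flow. \emph{Journal of Machine Learning Research}, 22, 2021.

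\bibitem[Hadiji et~al.(2024)]{hadiji2024}
H.~Hadiji, S.~Sachs, and C.~Guzm\'an. Tracking solutions of time-varying variational inequalities. arXiv:2406.14059, 2024.

\bibitem[Hestenes and Stiefel(1952)]{hestenes1952}
M.~R. Hestenes and E.~Stiefel. Methods of conjugate gradients for solving linear systems. \emph{Journal of Research of the National Bureau of Standards}, 49, 1952.

\bibitem[Jacob et~al.(2020)]{jacob2020}
B.~Jacob, F.~Schwenninger, and J.~Wintermayr. A refinement of Baillon's theorem on maximal regularity. arXiv:2008.00459, 2020.

\bibitem[Lessard et~al.(2016)]{lessard2016}
L.~Lessard, B.~Recht, and A.~Packard. Analysis and design of optimization algorithms via integral quadratic constraints. \emph{SIAM Journal on Optimization}, 26, 2016.

\bibitem[Madden et~al.(2021)]{madden2021}
L.~Madden, S.~Becker, and E.~Dall'Anese. Bounds for the tracking error of first-order online optimization methods. \emph{Journal of Optimization Theory and Applications}, 189, 2021.

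\bibitem[Mohammadi et~al.(2023)]{mohammadi2023}
H.~Mohammadi, S.~Samuelson, and M.~R. Jovanovi\'c. Transient growth of accelerated optimization algorithms. \emph{IEEE Transactions on Automatic Control}, 68, 2023.

\bibitem[Nesterov(2004)]{nesterov2004}
Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem[Scieur et~al.(2022)]{scieur2022}
D.~Scieur, Q.~Bertrand, G.~Gidel, and F.~Pedregosa. The curse of unrolling: Rate of differentiating through optimization. arXiv:2209.13271, 2022.

\bibitem[Steihaug(1983)]{steihaug1983}
T.~Steihaug. The conjugate gradient method and trust regions in large scale optimization. \emph{SIAM Journal on Numerical Analysis}, 20, 1983.

\bibitem[Taylor and Bach(2019)]{taylor2019}
A.~Taylor and F.~Bach. Stochastic first-order methods: Non-asymptotic and computer-aided analyses via potential functions. In \emph{Conference on Learning Theory}, 2019.

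\bibitem[Taylor et~al.(2017)]{taylor2017}
A.~B. Taylor, J.~M. Hendrickx, and F.~Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Mathematical Programming}, 161, 2017.

\end{thebibliography}

\appendix

\section{Proofs}
\label{app:proofs}

We begin with the worst case of a single follower step.

\begin{lemma}[One follower step]
\label{lem:step}
If $\norm y=\eta$, $\norm u=\rho$ and $\ell I\preceq D\preceq\gamma I$, then
\[
\norm{Dy+(I-D)u}\le\Psi(\eta,\rho).
\]
Some such $D$ gives equality whenever $\norm{y-u}$ is a maximizer in \eqref{eq:Psi}. The function $\Psi$ is continuous, positively homogeneous and nondecreasing in both arguments. If $p>0$, then
\begin{equation}
\Psi(\eta,\rho)^2\le\theta(\eta^2+\omega\rho^2).
\label{eq:Psiupper}
\end{equation}
\end{lemma}

\begin{proof}
Put $w=\norm{y-u}\in[\abs{\eta-\rho},\eta+\rho]$. Then
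\begin{align*}
Dy+(I-D)u&=py+(1-p)u+(D-pI)(y-u),\\
\norm{py+(1-p)u}^2&=p\eta^2+(1-p)\rho^2-p(1-p)w^2.
\end{align*}
Since $\norm{D-pI}\le q$, the bound follows. For equality, take $D=pI+qQ$, where the reflection $Q$ aligns $y-u$ with $py+(1-p)u$.

In $\mathbb R^2$ every $w$ in the interval occurs. Hence $\Psi(\eta,\rho)$ is the maximum of $\ip v{Dy+(I-D)u}$ over unit vectors $v$ and admissible $D,y,u$ in the plane. Maximizing over $y$ and $u$ first gives
\[
\Psi(\eta,\rho)=\max_{D,v}\bigl(\eta\norm{Dv}+\rho\norm{(I-D)v}\bigr),
\]
which implies the three stated properties. Finally, by Cauchy--Schwarz, the square of the objective in \eqref{eq:Psi} is at most $\bigl(1+\frac{q^2}{p(1-p)}\bigr)\bigl(p\eta^2+(1-p)\rho^2\bigr)$. This is \eqref{eq:Psiupper}.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:minimax}}

We must show that $T$ dominates every trajectory and is attained by one. Lemma~\ref{lem:step} with $u=R_kx_k$ gives $(\norm{x_{k+1}},\norm{y_{k+1}})\le T(\norm{x_k},\norm{y_k})$. Since $T$ is monotone, the upper bound follows by induction.

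For attainment, let $(\xi_k,\eta_k)=T^k(\xi_0,\eta_0)$, and let $w_k$ be a maximizer for $\Psi(\eta_k,r\xi_k)$. We construct $x_k,y_k\in\mathbb R^2$ with
\[
\norm{x_k}=\xi_k,\qquad\norm{y_k}=\eta_k,\qquad\norm{y_k-rx_k}=w_k.
\]
For $k=0$ this is a choice of angle. Given $x_k,y_k$, take $R_k=rI$ and take $D_k$ from the equality case of Lemma~\ref{lem:step}. Let $C_k$ be $c$ times a reflection that aligns $x_k$ with $D_ky_k+(I-D_k)rx_k$. Then $\norm{y_{k+1}}=\eta_{k+1}$.

Next choose a unit vector $v$ with $\norm{y_{k+1}-r\xi_{k+1}v}=w_{k+1}$. Let $A_k$ and $B_k$ be $\gamma$ and $b$ times reflections, chosen so that $A_kx_k=\gamma\xi_kv$ and $B_ky_k=b\eta_kv$. Then $x_{k+1}=\xi_{k+1}v$, which completes the induction. Maximizing over $\xi_0^2+\eta_0^2=1$ gives \eqref{eq:minimax}. \qed

\subsection*{Proof of Corollary~\ref{cor:scaling}}

We evaluate the peak of \eqref{eq:minimax} for $b=c=0$. If $\ell=-\gamma$, then $T$ is linear and $\Amp_t(\Ncal)=\Phi(\gamma^t,(1+\gamma)rt\gamma^{t-1})$. The claim follows from $v\le\Phi(u,v)\le u+v$ and $\max_tt\gamma^{t-1}\sim\kappa/e$.

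Now fix $\ell\in(-1,1)$. For large $\kappa$ we have $p>0$, and \eqref{eq:theta} gives
\[
\gamma^2\le\theta<1,\qquad1-\theta\sim2/\kappa,\qquad\omega\to\frac{1-\ell}{1+\ell}.
\]
Let $(\xi_k,\eta_k)$ be an orbit of $T$ with $\xi_0,\eta_0\le1$. Then $\xi_k\le\gamma^k$, and \eqref{eq:Psiupper} yields
\[
\eta_t^2\le\theta^t+\omega r^2\sum_{k<t}\theta^{t-k}\gamma^{2k}
\le1+\omega r^2t\theta^t\le(1+o(1))\,\omega r^2\frac{\kappa}{2e},
\]
uniformly in $t$.

For the lower bound we use two values of $w$ in \eqref{eq:Psi}. The value $w^2=\eta^2+\rho^2$ is always admissible and gives
\[
\Psi(\eta,\rho)\ge\norm{(p\eta,(1-p)\rho)}+\norm{(q\eta,q\rho)}\ge\norm{(\gamma\eta,(1-\ell)\rho)}.
\]
The value $w^2=\eta^2+\omega\rho^2$ is admissible when $\abs{\omega-1}\rho\le2\eta$, and it gives $\Psi(\eta,\rho)\ge pw+qw=\gamma w$.

Start from $(\xi_0,\eta_0)=(1,0)$ and put $a_k=\eta_k/(r\gamma^k)$. The first estimate gives $a_{k+1}^2\ge a_k^2+(1-\ell)^2$. So $a_k\ge\abs{\omega-1}/2$ for all $k$ beyond an index that is bounded independently of $\kappa$. From then on, the second estimate gives $a_{k+1}^2\ge a_k^2+\omega$. Hence $\eta_t^2\ge\omega r^2\gamma^{2t}(t-O(1))$, and $t=\lfloor\kappa/2\rfloor$ matches the upper bound. \qed

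\subsection*{Proof of Corollary~\ref{cor:feedback}}

We show that \eqref{eq:threshold} decides whether the orbits of $T$ decay. If it holds, choose $\xi>b\kappa$ with $\Psi(1,r\xi)+c\xi<1$. Since $\gamma\xi+b<\xi$, we have $T(\xi,1)\le\lambda(\xi,1)$ for some $\lambda<1$. Every pair of initial norms is dominated by a multiple of $(\xi,1)$, so monotonicity and homogeneity give exponential decay.

If \eqref{eq:threshold} fails, then $T(b\kappa,1)\ge(b\kappa,1)$. The extremal trajectory of Theorem~\ref{thm:minimax} with these initial norms has $\norm{y_t}\ge1$ for all $t$.

For $\ell=0$ we have $p=q=\gamma/2$, $\theta\omega=1$ and $1-\theta=2/(\kappa+1)$. Put $\rho_*=\sqrt{1-\theta}$. By \eqref{eq:Psiupper}, $\Psi(1,\rho)<1$ for $\rho<\rho_*$. At $\rho=\rho_*$, the admissible value $w=1$ makes the radicand in \eqref{eq:Psi} equal to $(1-p)^2$. Hence $\Psi(1,\rho)\ge1$ for $\rho\ge\rho_*$, which proves \eqref{eq:threshold0}. \qed

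\subsection*{Proof of Lemma~\ref{lem:profile}}

We prove the two constraints on a profile and then construct a leader with a given profile. Replace $f$ by $\alpha(f-f(0))$ and put $\mu=1-\gamma$. Then $f$ is $\mu$-strongly convex with $1$-Lipschitz gradient, and $d_k=\nabla f(x_k)$. Write $s_k=\norm{d_k}$.

\paragraph{Monotonicity.}
The map $x\mapsto x-\nabla f(x)$ is $\gamma$-Lipschitz and fixes $0$. Thus $s_{k+1}\le\gamma s_k$. For $n\ge1$ we also have $\norm{x_n}\le\gamma(\norm{x_n}+s_{n-1})$, which is $\sigma_n\le\sigma_{n-1}$.

\paragraph{Energy.}
A convex function $\phi$ with $\gamma$-Lipschitz gradient satisfies
\[
\phi(u)\ge\phi(v)+\ip{\nabla\phi(v)}{u-v}+\tfrac1{2\gamma}\norm{\nabla\phi(u)-\nabla\phi(v)}^2
\]
\citep[Theorem~2.1.5]{nesterov2004}. For $\phi=f-\frac\mu2\norm\cdot^2$, this reads
\[
f(u)\ge f(v)+\ip{\nabla f(v)}{u-v}+\frac\mu2\norm{u-v}^2+\frac1{2\gamma}\norm{\nabla f(u)-\nabla f(v)-\mu(u-v)}^2.
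\]
Let $h_k=2f(x_k)-s_k^2$. Taking $(u,v)=(0,x_k)$, $(x_k,x_{k+1})$ and $(x_k,0)$, and expanding with $\mu+\gamma=1$, gives respectively
\begin{align}
\norm{x_k}^2&\ge\gamma^{-1}\norm{x_{k+1}}^2+s_k^2+h_k,\label{eq:i1}\\
h_k&\ge h_{k+1}+(1+\gamma^{-1})s_{k+1}^2,\label{eq:i2}\\
h_k&\ge\mu\gamma^{-1}\norm{x_{k+1}}^2.\label{eq:i3}
\end{align}
Iterating \eqref{eq:i1}, we obtain
\[
\norm{x_0}^2\ge\gamma^{-n}\norm{x_n}^2+\sum_{k<n}\gamma^{-k}(s_k^2+h_k).
\]
For $k<n$, inequalities \eqref{eq:i2} and \eqref{eq:i3} give
\[
h_k\ge\mu\gamma^{-1}\norm{x_n}^2+(1+\gamma^{-1})\sum_{k<i<n}s_i^2.
\]
Substitute this bound and use the identities $\sum_{k<i}\gamma^{-k}=\gamma^{1-i}\Gamma_i$, $1+\gamma\Gamma_i=\Gamma_{i+1}$ and $\mu\Gamma_n=1-\gamma^n$. The result is
\begin{equation}
\norm{x_0}^2\ge\frac{2-\gamma^n}{\gamma^n}\norm{x_n}^2+\sum_{i<n}\frac{\Gamma_i+\Gamma_{i+1}}{\gamma^i}s_i^2.
\label{eq:energy}
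\end{equation}
Since $\Gamma_{i+1}-\Gamma_i=\gamma^i$ and $\kappa^2-\Gamma_n^2=\kappa^2\gamma^n(2-\gamma^n)$, the right side equals $\int\sigma^2$.

\paragraph{Converse.}
Index the coordinates by $j\in\{1,\dots,n,\infty\}$. For $j\le n$, put $m_j=(\sigma_{j-1}^2-\sigma_j^2)^{1/2}$ and $\tau_j=m_j\gamma^{j-1}$. Put also $m_\infty=\sigma_n$, $\tau_\infty=0$ and $\Gamma_\infty=\kappa$. The function
\[
f(x)=\frac12\norm x^2-\frac\gamma2\sum_j\bigl(\lvert x^{(j)}\rvert-\tau_j\bigr)_+^2
\]
is separable and $C^1$. Its partial derivatives are piecewise linear with slopes $1$ and $1-\gamma$, so it satisfies Assumption~\ref{ass:leader} with $\alpha=1$.

A gradient step maps a nonnegative coordinate $x^{(j)}$ to $\gamma(x^{(j)}-\tau_j)_+$. Start from $x_0^{(j)}=m_j\Gamma_j$. The identity $\gamma(\Gamma_j-\Gamma_k-\gamma^{j-1})=\Gamma_j-\Gamma_{k+1}$, read with $\gamma^\infty=0$, shows by induction that
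\[
x_k^{(j)}=m_j(\Gamma_j-\Gamma_k)_+,\qquad d_k^{(j)}=m_j\gamma^k\,\mathbf 1_{\{j>k\}}.
\]
Since $\sum_{j>k}m_j^2=\sigma_k^2$, the inner products $\ip{d_i}{d_k}$ are as claimed. At time $n$ only the coordinate $\infty$ can be nonzero, so $\norm{x_n}=\kappa\gamma^n\sigma_n$ and $x_{n+1}=\gamma x_n$. Finally, $\sigma^2=\sum_jm_j^2\mathbf 1_{[0,\Gamma_j^2)}$ almost everywhere, so $\int\sigma^2=\sum_jm_j^2\Gamma_j^2=\norm{x_0}^2$. \qed

\paragraph{Two consequences.}
We have $\gamma^{-k}(\Gamma_k+\Gamma_{k+1})\ge2k+1$, so \eqref{eq:energy} implies
\begin{equation}
\norm{x_n}^2+\sum_{k<n}(2k+1)\norm{d_k}^2\le\norm{x_0}^2.
\label{eq:energy0}
\end{equation}
Next apply Cauchy--Schwarz to \eqref{eq:energy}. The inequality $\frac{v-u}{v+u}\le\frac12\log\frac vu$ for $v\ge u>0$ makes the terms with $k\ge1$ telescope, and we get
\begin{equation}
\sum_{k<n}\norm{d_k}\le\Bigl(\sum_{k<n}\frac{\Gamma_{k+1}-\Gamma_k}{\Gamma_{k+1}+\Gamma_k}\Bigr)^{1/2}\norm{x_0}
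\le\sqrt{1+\tfrac12\log\kappa}\;\norm{x_0}.
\label{eq:length}
\end{equation}

\subsection*{Proof of Theorem~\ref{thm:gradient}}

Both laws rest on the following identity, in which the maximum runs over gradient leaders with $\norm{x_0}=\xi$:
\begin{equation}
\max\Bigl\{a_1\sum_{k<n}\gamma^{-k}\norm{d_k}+a_2\gamma^{-n}\norm{x_n}\Bigr\}=\xi V_n(a_1,a_2).
\label{eq:leaderlaw}
\end{equation}
Let $G_0$ be the piecewise linear interpolant of the points that define $G$. The expression in braces equals $\int\sigma G_0'$. The functions $G$ and $G_0$ agree at both endpoints, so summation by parts gives
\[
\int\sigma G'-\int\sigma G_0'=\sum_{k=1}^n(\sigma_{k-1}-\sigma_k)\,(G-G_0)(\Gamma_k^2)\ge0.
\]
Lemma~\ref{lem:profile} and Cauchy--Schwarz give $\int\sigma G'\le\xi V_n$, which proves the upper bound in \eqref{eq:leaderlaw}.

If $V_n>0$, take $\sigma=\xi G'/V_n$. This function is nonnegative, nonincreasing and constant on each interval of the partition, so it is the profile of a leader with $\norm{x_0}=\xi$. It jumps only at points where $G=G_0$, so both inequalities are equalities. If $V_n=0$, any profile with $\int\sigma^2=\xi^2$ will do.

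\paragraph{Upper bounds.}
Assumption~\ref{ass:follower} gives $\norm{z_{k+1}}\le\gamma\norm{z_k}+r\norm{d_k}$, and hence
\begin{equation}
\norm{z_n}\le\gamma^n\norm{z_0}+r\gamma^{n-1}\sum_{k<n}\gamma^{-k}\norm{d_k}.
\label{eq:z}
\end{equation}
With $n=t$, this and \eqref{eq:leaderlaw} give the upper bound in \eqref{eq:tracklaw}.

For \eqref{eq:gradlaw}, take $n=t-1$, $\xi=\norm{x_0}$ and $\eta=\norm{y_0}$. We have
\begin{equation}
\norm{z_0}\le\eta+r\xi,\qquad\norm{x_t}\le\gamma\norm{x_n},\qquad\norm{y_t}\le r\norm{x_n}+\gamma\norm{z_n}.
\label{eq:ends}
\end{equation}
Combining \eqref{eq:leaderlaw}, \eqref{eq:z} and \eqref{eq:ends}, we find for $u,v\ge0$ that
\begin{equation}
u\norm{x_t}+v\norm{y_t}\le\gamma^n\Bigl[\gamma v\,\eta+\bigl(\gamma rv+V_n(rv,\gamma u+rv)\bigr)\xi\Bigr].
\label{eq:support}
\end{equation}
Maximizing over the unit vectors $(\xi,\eta)$ and $(u,v)$ gives the upper bound in \eqref{eq:gradlaw}.

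\paragraph{Attainment.}
Fix $\xi,\eta,u,v$, and take the leader from Lemma~\ref{lem:profile} that attains \eqref{eq:leaderlaw} for $(a_1,a_2)=(rv,\gamma u+rv)$. Put $y^\star(x)=rx$, and let $y_0$ have norm $\eta$ and be aligned with $-x_0$. Let $y_{k+1}=rx_k+D_kz_k$, so that
\[
z_{k+1}=D_kz_k+rd_k.
\]
Choose $D_k$ to be $\gamma$ times a reflection that aligns $z_k$ with $d_k$ for $k<n$, and with $x_n$ for $k=n$. If $x_k=0$, then $d_k=0$ as well, and we choose $D_k=\gamma I$. Now \eqref{eq:z} and \eqref{eq:ends} are equalities, and therefore so is \eqref{eq:support}. The same construction with $n=t$, $(a_1,a_2)=(1,0)$ and any $z_0$ of the prescribed norm attains \eqref{eq:tracklaw}.

\paragraph{A time-independent follower objective.}
The nonzero iterates among $x_0,\dots,x_n$ have distinct norms. For each of them, choose a smooth function $\chi_k$ with values in $[0,1]$ and $\chi_k(x_k)=1$, so that the supports are disjoint and avoid $0$. Define
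\begin{equation}
D(x)=\gamma I+\sum_k\chi_k(x)(D_k-\gamma I),\qquad
g(x,y)=\tfrac12(y-rx)^\top\bigl(I-D(x)\bigr)(y-rx).
\label{eq:realize}
\end{equation}
Each $D(x)$ is a convex combination of $\gamma I$ and one $D_k$, so it obeys the same spectral bounds. Thus $g(x,\cdot)$ is strongly convex with minimizer $rx$. Its unit gradient step at $(x_k,y_k)$ is $rx_k+D_kz_k$, as required. \qed

\subsection*{Proof of Theorem~\ref{thm:structure}}

It suffices to prove the first inequality in \eqref{eq:sensitivity}, since the others follow from it together with $\norm{x_t}\le\gamma^t\norm{x_0}$ and $\norm{D^t}\le\gamma^t$. Put $n=t-1$ and $u_k=y^\star(x_k)$. Summation by parts in $y_t-D^ty_0=\sum_{k=0}^n(I-D)D^{n-k}u_k$ gives
\begin{equation}
y_t-D^ty_0=(I-D^t)u_n+\sum_{k<n}(D^{n-k}-D^t)(u_k-u_{k+1}).
\label{eq:abel}
\end{equation}

\paragraph{Case (a).}
Take the inner product of \eqref{eq:abel} with a unit vector $v$. We have $\norm{u_n}\le r\norm{x_n}$ and $\norm{u_k-u_{k+1}}\le r\norm{d_k}$. Cauchy--Schwarz and \eqref{eq:energy0} therefore give
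\[
\ip v{y_t-D^ty_0}\le r\norm{x_0}\sqrt{v^\top F_t(D)v},\qquad
F_t(\lambda)=(1-\lambda^t)^2+\sum_{i=1}^{t-1}\frac{(\lambda^{t-i}-\lambda^t)^2}{2i-1}.
\]
It remains to show that $F_t\le135/128$ on $[0,1]$. We have $F_t(0)=1$. For $\lambda>0$, write $\lambda=e^{-h/t}$ with $h\ge0$. The expansion $(e^s-1)^2=\sum_{m\ge2}(2^m-2)s^m/m!$ gives
\[
F_t(\lambda)=\sum_{m\ge2}e^{-2h}\frac{(2h)^m}{m!}\,(1-2^{1-m})(1+E_m),\qquad
E_m=\sum_{i=1}^{t-1}\frac{(i/t)^m}{2i-1}.
\]
The weights $e^{-2h}(2h)^m/m!$ sum to at most one, so it is enough to bound $(1-2^{1-m})(1+E_m)$ for each $m$.

For $m=2$, we have $E_2\le t^{-2}\sum_{i<t}i\le\frac12$, so the product is at most $\frac34$. For $m\ge3$ and $i\ge1$,
\[
(i+1)^m-i^m\ge mi^{m-2}(i+1)\ge\frac{2m\,i^m}{2i-1},
\]
because $\binom m2\ge m$ and $(i+1)(2i-1)\ge2i^2$. Summing over $i<t$ gives $E_m\le1/(2m)$. For $m=3,\dots,9$, the values of $(1-2^{1-m})(1+\frac1{2m})$ are
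\[
\frac78,\quad\frac{63}{64},\quad\frac{33}{32},\quad\frac{403}{384},\quad\frac{135}{128},\quad\frac{2159}{2048},\quad\frac{1615}{1536}.
\]
For $m\ge10$ they are below $21/20$. All are at most $135/128$.

\paragraph{Case (b).}
Let $y^\star(x)=Rx$, and let $\Pi$ be the spectral projection of $D$ onto its negative eigenvalues. The argument of case~(a), with $v$ in the range of $I-\Pi$, gives
\[
\norm{(I-\Pi)(y_t-D^ty_0)}\le1.027\,r\norm{x_0}.
\]

Put $\Delta_i=d_i-d_{i+1}$ for $i<n-1$, and $\Delta_{n-1}=d_{n-1}$ if $n\ge1$. Since $\alpha f$ is convex with $1$-Lipschitz gradient, cocoercivity gives $\norm{d_i-d_{i+1}}^2\le\ip{d_i-d_{i+1}}{d_i}$. This implies $\norm{d_i-d_{i+1}}^2\le\norm{d_i}^2-\norm{d_{i+1}}^2$, and hence
\[
\sum_{i<n}(i+1)^2\norm{\Delta_i}^2\le\sum_{k<n}(2k+1)\norm{d_k}^2.
\]
By \eqref{eq:energy0} and Cauchy--Schwarz,
\[
\norm{x_n}+\sum_{i<n}\norm{\Delta_i}\le\sqrt{1+\pi^2/6}\,\norm{x_0}\le1.63\norm{x_0}.
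\]
Substituting $d_k=\sum_{k\le i<n}\Delta_i$ turns \eqref{eq:abel} into
\[
y_t-D^ty_0=Rx_n-D^tRx_0+\sum_{i<n}\Bigl(\sum_{k=0}^iD^{n-k}\Bigr)R\Delta_i.
\]
A sum of consecutive powers of a number in $[-1,0]$ has modulus at most one. Therefore $\norm{\Pi(y_t-D^ty_0)}\le2.63\,r\norm{x_0}$. The claim follows from $2.63^2+1.027^2<9$. \qed

\subsection*{Proof of Corollary~\ref{cor:linear}}

If $A\succeq0$, the leader satisfies Assumption~\ref{ass:leader} and Theorem~\ref{thm:structure} applies. It remains to treat $D\succeq0$ with a general symmetric $A$. Put $n=t-1$ and $W_j=(I-D)D^j$, so that the lower-left block of $J^t$ is $S_t=\sum_{j=0}^nW_jRA^{n-j}$.

Split $x=x^++x^-$ along the nonnegative and negative eigenspaces of $A$. Theorem~\ref{thm:structure}(a) gives $\norm{S_tx^+}\le1.027\norm R\norm{x^+}$. With $P_j=\sum_{i=0}^jA^{n-i}$, summation by parts gives
\[
S_t=\sum_{j<n}(W_j-W_{j+1})RP_j+W_nRP_n,
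\]
and $\norm{P_jx^-}\le\norm{x^-}$ because the powers alternate in sign. For $\lambda\in[0,1]$, the numbers $\binom{j+2}2(1-\lambda)^2\lambda^j$ and $(n+1)(1-\lambda)\lambda^n$ are binomial probabilities and so are at most one. Hence
\[
\norm{S_tx^-}\le\Bigl(\sum_{j<n}\frac2{(j+1)(j+2)}+\frac1{n+1}\Bigr)\norm R\norm{x^-}\le2\norm R\norm{x^-}.
\]
Thus $\norm{S_t}\le\sqrt{4+1.027^2}\,\norm R\le3\norm R$, and $\norm{J^t}\le\Phi(1,3\norm R)$. \qed

\subsection*{Proof of Theorem~\ref{thm:regimes}}

The two bounded entries are Theorem~\ref{thm:structure}. The entries for contractive leaders with variable curvature are Corollary~\ref{cor:scaling}, whose extremal trajectories have $R=rI$. The value $2r\kappa/e$ is also reached by the constant scalar blocks $A=D=-\gamma$. We prove the three logarithmic entries. In both lower bounds we take
\[
R=rI,\qquad y_0=0,\qquad t=\lfloor\kappa/\log\kappa\rfloor,
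\]
so that $\gamma^t\to1$ and $\log t\sim\log\kappa$.

\paragraph{Contractive leader and constant $D\succeq0$.}
For a unit vector $v$, put $a_j=\norm{(I-D)D^jv}$. This sequence is nonincreasing. It also satisfies $\sum_{j\ge0}(4j+1)a_j^2\le1$, because
\[
\sum_{j\ge0}(4j+1)(1-\lambda)^2\lambda^{2j}=\frac{1+3\lambda^2}{(1+\lambda)^2}\le1\qquad(0\le\lambda<1).
\]
At any horizon $s$ we have $\ip v{y_s-D^sy_0}\le r\norm{x_0}\sum_{j<s}\gamma^{s-1-j}a_j$. By the rearrangement inequality and Cauchy--Schwarz,
\[
\sum_{j<s}\gamma^{s-1-j}a_j\le\sum_{j<s}\gamma^ja_j\le\Bigl(\sum_{j\ge0}\frac{\gamma^{2j}}{4j+1}\Bigr)^{1/2}\le\sqrt{1+\tfrac14\log\kappa}.
\]
This gives the upper bound.

For the lower bound, let $\nu$ be the probability measure $d\lambda/((1-\lambda)\log\kappa)$ on $[0,\gamma]$. Uniformly in $j<t$,
\[
\int(1-\lambda)^2\lambda^{2j}\,d\nu\ge\frac1{\log\kappa}\Bigl(\frac1{(2j+1)(2j+2)}-\frac1{2\kappa^2}\Bigr)\ge\frac{1-o(1)}{(2j+2)^2\log\kappa}.
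\]
A finitely supported probability measure on $[0,\gamma]$ approximates these $t$ integrals as closely as we wish. Such a measure is the spectral measure of a diagonal matrix $D$ at a unit vector $v$. Let $x_k$ have norm $\gamma^k$ and be aligned with $(I-D)D^{t-1-k}v$, for $k<t$. This leader is contractive, and
\[
\ip v{y_t}\ge r\gamma^t\sum_{j<t}a_j\ge(1-o(1))\frac r2\sqrt{\log\kappa}.
\]

\paragraph{Gradient leader and variable curvature.}
At any horizon $s$, inequalities \eqref{eq:z} and \eqref{eq:length} give
\[
\norm{e_s}\le(1+r)\norm{x_s}+\norm{z_s}\le\Bigl(2+2r+r\sqrt{1+\tfrac12\log\kappa}\Bigr)\norm{e_0}.
\]
It suffices to match this with $0\preceq D_k\preceq\gamma I$. Reflections are no longer available, so we use projections onto a slowly turning direction.

Apply Lemma~\ref{lem:profile} with $n=2t+1$, $\sigma_k=1/(2k+1)$ for $k\le2t$, and $\sigma_n=0$. Since $\Gamma_{k+1}^2-\Gamma_k^2\le2k+1$,
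\begin{equation}
\norm{x_0}^2\le\sum_{k\le2t}\frac1{2k+1}\sim\tfrac12\log\kappa.
\label{eq:x0}
\end{equation}
Put $\delta_k=\gamma^{-k}d_k$, so that $\ip{\delta_i}{\delta_k}=\sigma_{\max\{i,k\}}^2$. For $1\le k\le t$, define
\[
N_k=\lceil k^{2/3}\rceil,\qquad w_k=\sum_{k\le i<k+N_k}\delta_i,\qquad v_k=w_k/\norm{w_k}.
\]
Since $N_k\le k$, the inner products give $\frac12N_k\sigma_k\le N_k\sigma_{k+N_k}\le\norm{w_k}\le N_k\sigma_k$. It follows that
\begin{equation}
\ip{v_k}{\delta_{k-1}}\ge\sigma_{k+N_k}^2/\sigma_k=\bigl(1-O(k^{-1/3})\bigr)\sigma_k.
\label{eq:gain}
\end{equation}
Passing from $w_k$ to $w_{k+1}$ removes one term and adds at most two. Hence $\norm{w_{k+1}-w_k}\le3\sigma_k$ and $\norm{v_{k+1}-v_k}\le2\norm{w_{k+1}-w_k}/\norm{w_k}\le12/N_k$. Therefore
\begin{equation}
\max\{0,\,1-72k^{-4/3}\}\le\ip{v_{k+1}}{v_k}\le1.
\label{eq:turn}
\end{equation}

Take $D_0=0$ and $D_k=\gamma v_kv_k^\top$ for $1\le k<t$. Formula~\eqref{eq:realize} realizes these matrices by a single objective $g$. Since $z_{k+1}=D_kz_k+rd_k$, the numbers $\zeta_k=\gamma^{1-k}\ip{v_k}{z_k}/r$ satisfy
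\[
\zeta_1=\ip{v_1}{\delta_0},\qquad\zeta_{k+1}=\ip{v_{k+1}}{v_k}\zeta_k+\ip{v_{k+1}}{\delta_k}.
\]
All terms are nonnegative. Let $k_0=\lceil\log\kappa\rceil$. Since $\sum k^{-4/3}$ converges, \eqref{eq:gain} and \eqref{eq:turn} give
\[
\zeta_t\ge\Bigl(\prod_{k=k_0}^{t-1}\ip{v_{k+1}}{v_k}\Bigr)\sum_{k=k_0}^t\ip{v_k}{\delta_{k-1}}\ge(\tfrac12-o(1))\log\kappa.
\]
Finally, $\norm{y_t}\ge r\gamma^{t-1}\zeta_t-r\norm{x_0}$. Dividing by $\norm{e_0}=\norm{x_0}$ and using \eqref{eq:x0} gives the lower bound $(1-o(1))\,r\sqrt{(\log\kappa)/2}$. \qed

\subsection*{Proof of Proposition~\ref{prop:cg}}

We use two classical facts about CG on a positive definite system. The Euclidean distance of the iterates to the solution is nonincreasing \citep[Theorem~6:3]{hestenes1952}. From the starting point $0$, the Euclidean norm of the iterates is nondecreasing \citep[Theorem~2.1]{steihaug1983}.

(a) CG terminates at the solution, so the second fact gives $\norm{y_t}\le\norm{Rx_t}$ for $t\ge1$. Look-ahead Newton has the same $x_t$ and has follower iterate $Rx_t$.

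(b) The first fact gives $\norm{z_{k+1}}\le\norm{y_k-Rx_{k+1}}\le\norm{z_k}+\norm R\norm{d_k}$. Sum over $k$ and apply \eqref{eq:length}. For $A=\gamma I$ we have $\sum_k\norm{d_k}\le\norm{x_0}$.

(c) Let the follower's Hessian be $H=\operatorname{diag}(2,1-\tau,1+\tau)$ with $0<\tau<1$. Let $R=(1,\varepsilon,\varepsilon)^\top$, $x_0=1$ and $y_0=0$. Consider first the limiting leader $x_k\equiv1$. One CG iteration is a gradient step with exact line search, so the errors $v_k=R-y_k$ satisfy
\[
v_0=R,\qquad v_{k+1}=(I-\beta_kH)v_k,\qquad\beta_k=\frac{v_k^\top H^2v_k}{v_k^\top H^3v_k}.
\]
Fix $\tau$ and let $\varepsilon\to0$. Direct computation gives $1-2\beta_0=-\frac14(1-\tau^2)\varepsilon^2+O(\varepsilon^4)$. Thus the first coordinate of $v_1$ is $O(\varepsilon^2)$, while the other two, divided by $\varepsilon$, have nonzero limits. Consequently $\beta_1$ tends to a limit $\bar\beta_1$ strictly between $1/(1+\tau)$ and $1/(1-\tau)$. The same description then holds for $v_2$, so $\beta_2$ has a limit $\bar\beta_2$ in the same interval. Hence
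\[
\lim_{\varepsilon\to0}\frac{\ip R{v_3}}{\varepsilon^2}
=-\frac{1-\tau^2}4(1-2\bar\beta_1)(1-2\bar\beta_2)
+\sum_{h=1\pm\tau}\Bigl(1-\frac h2\Bigr)(1-\bar\beta_1h)(1-\bar\beta_2h).
\]
As $\tau\to0$, the right side is $-\frac14+O(\tau)$. Choose $\tau$ small and then $\varepsilon$ small, so that $\ip R{v_3}<0$. Then $\norm{y_3}=\norm{R-v_3}>\norm R$, and so $\norm{e_3}^2>1+\norm R^2$.

Since $v_0,v_1,v_2$ are nonzero, the iterate $e_3$ for the leader $x_k=\gamma^k$ depends continuously on $\gamma$ at $\gamma=1$. The strict inequality therefore persists for some $\gamma<1$. The look-ahead Newton amplification is at most $(1+\norm R^2)^{1/2}$, and $\norm{e_0}=1$, so this proves~(c). \qed

\end{document}
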